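# Short Proofs for Sequential Preference Ranking, with a Corrected Efficiency Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

SeqRank, a framework of Hwang *et al.* for reinforcement learning from human feedback, enlarges a preference dataset by transitivity. Its analysis consists of two counts of the resulting pairs and a generalization bound for a reward model trained on dependent data. We give a short, self-contained proof of the generalization bound, with smaller constants and without Rademacher complexity, symmetrization, or the contraction inequality. The proof adds one example to a sample of Poisson size and observes that the worst-case parameter can only lower its score on that example. We also obtain both counts from linearity of expectation. This confirms the formula for root pairwise comparison, but shows that the published constant for sequential pairwise comparison is incorrect: the limiting feedback efficiency is $2(e-2)\approx1.437$ rather than $1/(e-2)\approx1.392$.

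## 1 Introduction

Learning a reward function from human preferences is expensive because every comparison needs a human answer. Hwang *et al.* [1] reduce this cost by comparing each new trajectory segment with an earlier one and inferring further labels by transitivity. The earlier segment is either the latest one (*sequential pairwise comparison*) or the best so far (*root pairwise comparison*). Their Theorems 1 and 2 count the labeled pairs. Their Theorem 3, which we take as the main theorem, controls the dependence among these pairs. It states that, with probability at least $1-\delta$, the true risk $R$ and the empirical risk $\hat R$ satisfy

$$\forall\theta\in\mathcal H,\quad R(\theta)\le\hat R(\theta)+\sqrt{\frac{\Delta+1}{n}}\left(2FD+3B\sqrt{\frac{\ln(4/\delta)}{2}}\right).\tag{1}$$

Here $n=S_{M,T}$ is the number of examples after $T$ iterations with $M$ segments each, and $\Delta=\max_t\Delta_{M,t}$ is the maximum degree of their dependency graph. The constants $F,D,B$ are discussed in Section 4.2.

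The difficulty in (1) is to control a nonlinear loss uniformly in $\theta$ with no dependence on the dimension. The standard route introduces a ghost sample and random signs, and then removes the nonlinearity by a contraction inequality, which is proved by induction over the sample.

The key idea of our proof is to follow the parameter that maximizes the generalization gap. Adding an example can only lower this parameter's loss on that example. The logistic loss has slope between zero and one, so the linear score drops at least as much as the loss does. For a sample of Poisson size, the expected gap is exactly the sum of these expected drops. The gap of the loss is therefore at most the gap of a linear function, which a variance computation bounds.

Our contributions are the following:

- We prove (1) with $2$ replaced by $e/(e-1)\approx1.582$, with $3$ replaced by $1$, and with $\ln(4/\delta)$ replaced by $\ln(1/\delta)$.
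- We compute both expected pair counts exactly, without recurrences.
- We show that Theorem 1 and Lemma 1 of [1] are false as stated. The correction favors SeqRank: the asymptotic gain of sequential comparison is $43.7\%$ rather than $39.2\%$.

## 2 Related Work

**Feedback Efficiency.** Hwang *et al.* [1] derive the value $1.392$ from a recurrence. Choi *et al.* [2] construct fully ranked lists and quote that value as a baseline. Our counts use classical indicator calculations for monotone runs and running maxima of a random permutation; see Knuth [3].

**Generalization Under Graph Dependence.** Janson [4] splits a dependent sum into independent parts by coloring and recombines them by convexity, extending an idea of Hoeffding [5]. Usunier *et al.* [6] combine this method with McDiarmid's inequality [7] and a fractional Rademacher complexity. London *et al.* [8] use ordinary colorings for pairwise data. Zhang and Amini [9] survey this theory, which is the closest earlier work to our Theorem 3. Our coloring and concentration step is taken from it.

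**Uniform Bounds for the Logistic Loss.** The usual treatment of independent data combines symmetrization with the contraction inequality of Ledoux and Talagrand [10], for which Meir and Zhang [11] give a short inductive proof. Nakakita [12] develops a PAC-Bayes approach that still uses Rademacher bounds for a remainder term.

Our Lemma 1 replaces this part of the argument, using three known devices. Its first step is a form of Le Cam's Poissonization inequality [13, Section 3.5]. Its add-one identity is a case of the Mecke equation [14, Chapter 4], used much as replace-one identities are used in stability theory [15]. Its comparison of two maximizers is a standard exchange argument, related to the two-point step in proofs of contraction. We have not seen these devices combined in this way, and we prove the instances we need.

## 3 The Reward Model and Its Risk

As in [1], a segment $\sigma$ has estimated reward $\theta^\mathsf{T}\phi(\sigma)$, where $\theta\in\mathcal H\subseteq\mathbb R^d$. A pair $(\sigma_i,\sigma_j)$ gives an input $x=\phi(\sigma_i)-\phi(\sigma_j)$ and a label $y\in\{0,1\}$, with $y=1$ when $\sigma_i$ is preferred. The Bradley–Terry model assigns probability $1/(1+e^{-\theta^\mathsf{T}x})$ to $y=1$. Put

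$$z=(1-2y)x,\qquad \psi(u)=\ln(1+e^u).$$

For either label, the cross-entropy loss equals $\psi(\theta^\mathsf{T}z)$. We call $\theta^\mathsf{T}z$ the *score*. Note that $\psi>0$ and $0<\psi'<1$. For training examples $z_1,\dots,z_n$, define

$$\hat R(\theta)=\frac1n\sum_{k=1}^n\psi(\theta^\mathsf{T}z_k),\qquad R(\theta)=\mathbb E\,\hat R(\theta).$$

When each example has the law of a test example, as in the usual graph-dependent setting [6, 9], $R$ is the true risk. Our proof also allows the examples to have different laws.

## 4 Analysis of SeqRank

Our theorems are numbered as in [1]. Section 4.1 uses the first assumption below, and Section 4.2 uses the other two.

**(Random order)** The segments $\sigma_1,\dots,\sigma_M$ have distinct rewards in uniformly random order, and the higher reward wins each comparison.

**(Graph dependence)** There is a graph $G$ on $\{1,\dots,n\}$ of maximum degree $\Delta$ such that any pairwise nonadjacent vertices index mutually independent examples.

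**(Boundedness)** The examples lie in a set $\mathcal Z$ such that $\|\theta\|_2\|z\|_2\le K$ and $\psi(\theta^\mathsf{T}z)\le B$ for all $\theta\in\mathcal H$ and $z\in\mathcal Z$.

### 4.1 Feedback Efficiency

**Definition 1.** *A pair of segments is **collected** if a chain of observed wins leads from one to the other. The **feedback efficiency** is the number of collected pairs divided by the number of comparisons.*

Both methods make $M-1$ comparisons on $M\ge2$ segments.

**Sequential Pairwise Comparison.** Here $\sigma_j$ is compared with $\sigma_{j-1}$.

**Theorem 1 (corrected).** *The expected number of collected pairs is*

$$a_M=2\sum_{k=1}^{M-1}\frac{M-k}{(k+1)!}.\tag{2}$$

*Consequently, $a_M=2(e-2)M-2+\rho_M$ with $0<\rho_M\le 2/(M+1)!$.*

*Proof.* The comparisons form a path, so $\{\sigma_i,\sigma_{i+k}\}$ is collected exactly when the rewards of $\sigma_i,\dots,\sigma_{i+k}$ are monotone. This has probability $2/(k+1)!$, and there are $M-k$ choices of $i$. This proves (2).

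Since $k/(k+1)!=1/k!-1/(k+1)!$, extending (2) to all $k\ge1$ gives $2(e-2)M-2$. The difference is $\rho_M=2\sum_{k>M}(k-M)/(k+1)!$, which is at most $2/(M+1)!$ by the same telescoping. ∎

Theorem 1 of [1] asserts instead that $a_M/M\to1/(e-2)$. It rests on Lemma 1 of [1], which identifies $a_M$ with the solution of

$$\tilde a_M=2-\frac2{M!}+\sum_{j=2}^{M-1}\frac{2j}{(j+1)!}\,\tilde a_{M-j+1}.\tag{3}$$

This identification fails at $M=4$. The 2 monotone orders give six pairs each, the 12 orders with one turn give four, and the 10 alternating orders give three. Hence $a_4=90/24=15/4$. In contrast, (3) gives $\tilde a_4=67/18$, which is not an average of 24 integers.

Recurrence (3) amounts to restarting the process where the first monotone run ends, but the remaining order is then no longer uniform. The supplementary material shows that $1/(e-2)$ is the correct slope for (3), so the error lies in the recurrence itself.

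**Root Pairwise Comparison.** Here $\sigma_j$ is compared with the *root*, the best of $\sigma_1,\dots,\sigma_{j-1}$.

**Theorem 2.** *The expected number of collected pairs is $b_M=2\big(M-\sum_{j=1}^M1/j\big)$.*

*Proof.* For $i<j$, we claim that $\{\sigma_i,\sigma_j\}$ is collected exactly when it contains the best of the first $j$ segments.

If $\sigma_i$ is the best, the two are compared directly. If $\sigma_j$ is the best, it reaches every earlier segment through the successive roots. Otherwise, $\sigma_j$ loses its only comparison to a root that is better than $\sigma_i$. Then no chain starts at $\sigma_j$, and a chain from $\sigma_i$ to $\sigma_j$ would have to pass through that better root, which is impossible.

The pair is thus collected with probability $2/j$, and $b_M=\sum_{j=1}^M2(j-1)/j$. ∎

| Method | Expected number of pairs | Limiting efficiency | Value in [1] |
|---|---|---|---|
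| Pairwise ($M$ even) | $M/2$ | $1$ | $1$ |
| Sequential pairwise | $2(e-2)M-2+\rho_M$ | $2(e-2)\approx1.437$ | $1.392$ |
| Root pairwise | $2(M-\sum_{j\le M}1/j)$ | $2$ | $2$ |

**Table 1: Average feedback efficiency.** Only the sequential value changes.

### 4.2 Generalization of the Reward Model

**Theorem 3.** *Assume graph dependence and boundedness, and let $c=e/(e-1)$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\forall\theta\in\mathcal H,\quad R(\theta)\le\hat R(\theta)+\sqrt{\frac{\Delta+1}{n}}\left(cK+B\sqrt{\frac{\ln(1/\delta)}{2}}\right).\tag{4}$$

It suffices to treat finite $\mathcal H$. Indeed, $R-\hat R$ is continuous, so the failure event is the increasing union of the failure events for the initial segments of a dense sequence in $\mathcal H$. The main step is the following lemma.

**Lemma 1.** *Let $\mathcal H$ be finite, let $z_1,\dots,z_m\in\mathcal Z$ be independent, and put*

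$$Z=\max_{\theta\in\mathcal H}\sum_{k=1}^m\big(\mathbb E\,\psi(\theta^\mathsf{T}z_k)-\psi(\theta^\mathsf{T}z_k)\big).$$

*Then $\mathbb EZ\le cK\sqrt m$.*

*Proof.* Extend each $z_k$ to an i.i.d. sequence $z_{k,1}=z_k,z_{k,2},\dots$ and keep its first $N_k$ terms, where $N_k$ is Poisson with mean one. All sequences and counts are independent. Let $\mathcal P$ be the multiset of kept examples. For $f=\psi$ or the identity $f=\mathrm{id}$, define the function

$$g_f(\theta)=\sum_{k=1}^m\mathbb E f(\theta^\mathsf{T}z_k)-\sum_{z\in\mathcal P}f(\theta^\mathsf{T}z).$$

Let $\theta_{\mathcal P}$ maximize $g_\psi$, with ties broken by a fixed order on $\mathcal H$. We show that

$$(1-1/e)\,\mathbb EZ\ \le\ \mathbb E\,g_\psi(\theta_{\mathcal P})\ \le\ \mathbb E\,g_{\mathrm{id}}(\theta_{\mathcal P})\ \le\ K\sqrt m.\tag{5}$$

*First inequality.* The original $z_k$ is kept with probability $1-1/e$, and the expected number of further copies is $1/e$. Thus, for each $\theta$,

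$$\mathbb E[g_\psi(\theta)\mid z_1,\dots,z_m]=(1-1/e)\sum_k\big(\mathbb E\,\psi(\theta^\mathsf{T}z_k)-\psi(\theta^\mathsf{T}z_k)\big).$$

Bound $g_\psi(\theta)$ by $g_\psi(\theta_{\mathcal P})$, maximize the right side over $\theta$, and take expectations.

*Second inequality.* Let $z_k'$ be a fresh independent copy of $z_k$. Its scores before and after it is added to $\mathcal P$ are

$$u_k=\theta_{\mathcal P}^\mathsf{T}z_k',\qquad v_k=\theta_{\mathcal P+z_k'}^\mathsf{T}z_k'.$$

The copies of $z_k$ are exchangeable, and $r\Pr(N_k=r)=\Pr(N_k=r-1)$. Hence

$$\mathbb E\sum_{j\le N_k}f(\theta_{\mathcal P}^\mathsf{T}z_{k,j})=\sum_{r\ge1}r\Pr(N_k=r)\,\mathbb E[f(v_k)\mid N_k=r-1]=\mathbb Ef(v_k).$$

Since $z_k'$ is independent of $\mathcal P$, it follows that

$$\mathbb E\,g_f(\theta_{\mathcal P})=\sum_k\mathbb E\big[f(u_k)-f(v_k)\big].\tag{6}$$

Now $\theta_{\mathcal P+z_k'}$ maximizes $g_\psi(\theta)-\psi(\theta^\mathsf{T}z_k')$, while $\theta_{\mathcal P}$ maximizes $g_\psi(\theta)$. Therefore

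$$\psi(u_k)-\psi(v_k)\ \ge\ g_\psi(\theta_{\mathcal P})-g_\psi(\theta_{\mathcal P+z_k'})\ \ge\ 0.$$

As $0<\psi'<1$, this forces $u_k\ge v_k$, and then $\psi(u_k)-\psi(v_k)\le u_k-v_k$. Applying (6) to $f=\psi$ and $f=\mathrm{id}$ gives the inequality.

*Third inequality.* Put $V_k=\sum_{j\le N_k}z_{k,j}-\mathbb Ez_k$, so that $g_{\mathrm{id}}(\theta)=-\theta^\mathsf{T}\sum_kV_k$. The $V_k$ are independent and centered. Since $\mathbb EN_k=\mathbb E[N_k(N_k-1)]=1$, we have $\mathbb E\|V_k\|_2^2=\mathbb E\|z_k\|_2^2$. By Cauchy–Schwarz,

$$\mathbb E\,g_{\mathrm{id}}(\theta_{\mathcal P})\le\max_{\theta\in\mathcal H}\|\theta\|_2\Big(\sum_k\mathbb E\|z_k\|_2^2\Big)^{1/2}\le K\sqrt m.\qquad∎$$

To pass to high probability, we use the bounded differences inequality [7]. If $Z$ is a function of $m$ independent variables, and changing any one of them changes $Z$ by at most $B$, then

$$\mathbb E\,e^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2mB^2/8}\qquad(\lambda\ge0).\tag{7}$$

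Its short proof is recalled in the supplementary material.

*Proof of Theorem 3.* Greedy coloring splits $G$ into at most $\Delta+1$ nonempty independent sets. Let $n_j$ be their sizes, and let $Z_j$ be the quantity of Lemma 1 for the $j$th set. Then

$$n\max_\theta\big(R(\theta)-\hat R(\theta)\big)\le\sum_jZ_j,\qquad s:=\sum_j\sqrt{n_j}\le\sqrt{(\Delta+1)n}.\tag{8}$$

The loss lies in $[0,B]$, so changing one example changes $Z_j$ by at most $B$. By Lemma 1 and (7), each $W_j=Z_j/\sqrt{n_j}-cK$ satisfies $\mathbb Ee^{\lambda W_j}\le e^{\lambda^2B^2/8}$ for $\lambda\ge0$. By convexity of the exponential, the same bound holds for the weighted average

$$W=\sum_j\frac{\sqrt{n_j}}{s}W_j=\frac1s\sum_jZ_j-cK.$$

Take $t=B\sqrt{\ln(1/\delta)/2}$ and $\lambda=4t/B^2$. Markov's inequality gives $\Pr(W>t)\le e^{-2t^2/B^2}=\delta$. Outside this event, $\sum_jZ_j\le s(cK+t)$, and (8) yields (4). ∎

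**Recovering the Published Bound.** We read the constants in (1) in the usual way: $FD$ bounds the product of the parameter and input norms, and $B$ bounds the loss. With $K=FD$, each term of (4) is at most the corresponding term of (1). The explicit expressions for $F$ and $B$ are in the supplement of [1], which was not available to us. Theorem 3 holds for all valid choices of these bounds, so it inherits their $\mathcal O(M^2)$ growth.

When $\mathcal H$ is a ball centered at the origin, the meaning of $F$ does not matter. Choosing $\theta$ on the boundary in the direction of $z$ and using $\psi(u)>u$ shows that $K=B$ is admissible. Since

$$c<2\sqrt{\ln2}\le2\sqrt{\ln(4/\delta)/2},$$

inequality (4) then implies (1) even with the term $2FD$ deleted.

**Corollary 3.1.** *In the setting of Theorem 3, fix $M$, $K$, and $B$, and suppose that $G$ has no edges between different iterations. For all three comparison methods, $\sup_\theta(R(\theta)-\hat R(\theta))\le\mathcal O(\sqrt{\ln(T)/T})$ with probability at least $1-1/T$.*

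*Proof.* Each iteration contributes between $M/2$ and $M(M-1)/2$ examples, so $(\Delta+1)/n\le(M-1)/T$. Apply (4) with $\delta=1/T$. ∎

This recovers Corollary 3.1 of [1] without its Lemmas 2–4, and removes a factor $\sqrt{\ln T}$ from the sequential rate.

## 5 Conclusion

The generalization bound of SeqRank follows from one comparison of two maximizers, a variance computation, and the standard coloring and concentration step. The two pair counts follow from deciding when a single pair is collected. These arguments strengthen Theorem 3 of [1], confirm its Theorem 2, and correct its Theorem 1.

**Limitations.** Lemma 1 uses monotonicity of the loss in the score, so it does not replace contraction for arbitrary Lipschitz losses. As in the dependency-graph framework generally, $n$ and $G$ are fixed. If they depend on the comparison outcomes, Theorem 3 applies conditionally on those outcomes, with $G$ and $R$ taken under the conditional law. For independent iterations, joining all examples within each iteration gives such a graph. Finally, $R$ is the risk under the law of the collected pairs. Transitive inference can make this law differ from that of a uniformly sampled pair, and we do not bound that shift.

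## Supplementary Material

**Proof of (7), following [5, 7].** Reveal the variables one at a time, and write $Z-\mathbb EZ$ as the sum of the $m$ increments of the conditional mean. By independence, given the past, each increment is centered and lies in an interval of length $B$. Its conditional log moment generating function vanishes at zero, as does the first derivative. The second derivative is the variance of a distribution on that interval, and so is at most $B^2/4$. The function is therefore at most $\lambda^2B^2/8$. Iterating over the $m$ increments gives (7). ∎

**The Slope of Recurrence (3).** We show that $\tilde a_M=M/(e-2)+\mathcal O(1)$. Put $\alpha=1/(e-2)$ and $p_j=2j/(j+1)!$. Telescoping gives $\sum_{j=2}^ip_j=1-2/(i+1)!$. Summing over $2\le i\le M-1$ gives

$$\sum_{j=2}^{M-1}p_j(M-j)=M-1-\sum_{j=2}^M\frac2{j!}.$$

Hence $d_M=\tilde a_M-\alpha(M-1)$ satisfies

$$d_M=\sum_{j=2}^{M-1}p_jd_{M-j+1}+2\alpha\sum_{j>M}\frac1{j!}-\frac2{M!}.$$

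For $M\ge3$, this gives $|d_M|\le\max_{2\le i<M}|d_i|+\mathcal O(1/M!)$. The errors are summable, so $d_M$ is bounded. ∎
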